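# OPTIMAL COUPLING OF METROPOLIS-TYPE AND LANGEVIN-TYPE ANNEALING ALGORITHMS IN $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is determined how closely the Metropolis-type annealing chain of Gelfand and Mitter, with gain $a_k=A/k$ and step size $b_k=\sqrt{B/(k\log\log k)}$, can follow the Langevin-type annealing diffusion for all time. When the stationary points of the energy are nondegenerate, the two processes can be coupled to be exactly equal at all late iterations in a set $S$ if and only if $\sum_{k\in S}k^{-1}+\sum_{k,k+1\in S}k^{-1/2}<\infty$. Otherwise their laws along $S$ are mutually singular. For $d\ge2$, the smallest distance that can be maintained at every iteration has exact order $a_k^{1/d}b_k^{1-1/d}$, which is much less than one step of the chain. For $d=1$ it is $a_k(\log k)^{1/2+o(1)}$. These results hold for all $A$ and $B$, whether or not the annealing succeeds.

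**Key words.** simulated annealing, Metropolis algorithm, Langevin diffusion, coupling, strong approximation, Hellinger distance

**AMS(MOS) subject classifications.** 60F15, 60G30, 60J60, 65K10

## 1. Introduction

Let $U(\cdot)$ be a smooth function on $\mathbb R^d$ whose global minima are sought. Simulated annealing comes in two forms for this problem. In the Markov chain form, a move from $X_k=x$ to $y=x+b_kW_k$ is proposed, with $W_k$ standard Gaussian, and is accepted with probability

$$\exp\left(-\frac{2a_k}{b_k^2}[U(y)-U(x)]^+\right),\qquad a_k=\frac Ak,\quad b_k^2=\frac{B}{k\log\log k}\quad(k\text{ large}).\tag{1.1}$$

In the diffusion form, one solves

$$dY(t)=-A\nabla U(Y(t))\,dt+c(t)\,dW(t),\qquad c^2(t)=\frac{B}{\log t}.\tag{1.2}$$

Time is normalized so that iteration $k$ corresponds to $t=\log k$, and we put $Y_k=Y(\log k)$.

Chiang, Hwang, and Sheu [4] proved that the diffusion converges to the global minima when $B/A$ exceeds a constant $C_0$; see [7], [12], [19] for sharper results. Gelfand and Mitter proved the same for the gradient algorithm

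$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k\tag{1.3}$$

in [9]; see also [2], [21]. In [11] they treated the chain (1.1) by putting it in the form (1.3). Their bound on the variance of the resulting $\xi_k$ tends to infinity. They remark that the chain seems much farther from an exact gradient algorithm than a finite-difference scheme is.

These results compare limiting distributions. We ask instead to what extent a *trajectory* of the chain is a trajectory of the diffusion. At which iterations can the two be equal, and how close can they be at all iterations?

The closest results that we know concern a constant time step $h$ and finitely many iterations. Weak convergence of Metropolis chains to diffusions is proved in [10], [20]. Gao et al. [8] drive a Metropolis chain for a spin system and its diffusion limit with the same noise, and they bound the root mean square distance by $O(h^{1/4})$. Konakov, Mammen, and Woerner [18] show that a chain with smooth transition densities is close to its diffusion limit in total variation on a coarse grid. Konakov, Kucher, and Mammen [17] obtain strong approximations by coupling exactly on such a grid. The error in approximations of this kind, as in the Komlós–Major–Tusnády theorem [16], exceeds the length $h^{1/2}$ of a step.

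Our main results may be summarized as follows. We can arrange that $X_k=Y_k$ for all large $k\in S$ precisely when

$$\Sigma(S):=\sum_{k\in S}\frac1k+\sum_{k:\ k,k+1\in S}\frac1{\sqrt k}<\infty.\tag{1.4}$$

For $d\ge2$, we can arrange that $|X_k-Y_k|=O(r_k)$, but never that $|X_k-Y_k|=o(r_k)$, where

$$r_k=a_k^{1/d}b_k^{1-1/d}=k^{-\frac12-\frac1{2d}+o(1)}.\tag{1.5}$$

With $h=a_k$, the optimal exponent is thus $\frac12+\frac1{2d}$. The dimension enters through the rejected moves, which put an atom in the transition probability. The couplings last for all time, so the two processes make all their late barrier crossings together.

Our use of Hellinger sums goes back to Kakutani [14]. For (1.5) we transport the increments of the chain onto Gaussian increments and remove the accumulated error by a feedback of small relative entropy. Optimal transport was applied to the Euler scheme in [1], and the feedback device comes from the method of generalized couplings [3].

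Section 2 contains estimates for the diffusion. The theorems are stated in § 3 and proved in § 4.

## 2. The annealing diffusion

Write $\|\mu-\nu\|=\sup_\Gamma|\mu(\Gamma)-\nu(\Gamma)|$ and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and let $D(\mu|\nu)$ be relative entropy. Recall that $H$ is a metric, that $H^2$ is convex, and that

$$\tfrac12H^2\le\|\mu-\nu\|\le H,\qquad H^2\le D(\mu|\nu)\le\int\Big(\frac{d\mu}{d\nu}-1\Big)^2d\nu .$$

Let $\gamma_l=N(0,lI)$ and $\gamma=\gamma_1$. For $\frac12\le l'/l\le2$,

$$H^2\big(N(u,lI),N(u',l'I)\big)\le C\big(|u-u'|^2/l+(l'/l-1)^2\big).\tag{2.1}$$

The positive constants $C,\kappa$ may change from line to line. We write $\tilde O(k^{-p})$ for a quantity bounded, uniformly in the state, by $k^{-p}$ times a power of $\log k$. The law of $Z$ is $\mathcal L(Z)$, and $B_R$ is the ball $\{|x|\le R\}$. We use freely that two laws can be coupled to agree with probability $1-\|\mu-\nu\|$, and that couplings with a common marginal can be glued.

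Replacing $U$ by $AU$, we take $A=1$ in all lemmas and proofs. A *diffusion* means a solution of (1.2) on some interval $[s,\infty)$, $s\ge3$, with any initial law. We consider the following conditions. Only the first is assumed throughout.

**Condition 1.** $U:\mathbb R^d\to[0,\infty)$ is $C^2$, and $\liminf_{|x|\to\infty}\langle\nabla U(x),x/|x|\rangle>0$.

**Condition 2.** The Hessian $\nabla^2U$ is nonsingular at each stationary point.

**Condition 3.** There is a probability measure $\pi$ such that $\mathcal L(Y(t))\to\pi$ weakly for every diffusion.

Under the assumptions on $U$ in [11], Condition 3 holds for $B/A>C_0$ by the theorem of [4]. That theorem is stated for a fixed initial time, which plays no role in its proof; compare [11, (2.5)].

Call $U$ *regular* if $\nabla U$ and $\nabla^2U$ are bounded. For every large $R$ there is a regular $\tilde U$ that satisfies Condition 1, equals $U$ on $B_{R+1}$, and has the same stationary points. Indeed, take $\tilde U(x)=\chi(x)U(x)+\varphi(|x|)$. Here $\chi$ is a smooth cutoff equal to 1 on $B_{R+2}$, while $\varphi$ is smooth and nondecreasing, vanishes on $[0,R+1]$, and has a large constant slope on $[R+2,\infty)$.

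### 2.1. Confinement and short-time estimates

**LEMMA 1.** *There are $\kappa,R_0>0$ such that, for $s\ge3$ and $R\ge R_0$,*

$$P\Big\{\sup_{t\ge s}|Y(t)|>|Y(s)|+R\ \Big|\ Y(s)\Big\}\le s^{-\kappa R}.$$

*In particular, every diffusion is bounded with probability one (w.p.1).*

*Proof.* By Itô's formula, there are $R_1,\beta>0$ such that $d|Y|\le-\beta\,dt+dM$ while $|Y|\ge R_1$, where $M$ is a continuous martingale with $d\langle M\rangle=c^2dt$. Let $u$ be the last time in $[s,t]$ at which $|Y|\le R_1$, with $u=s$ if there is none. Choose $v\in\{s,s+1,\dots\}$ with $v\le u<v+1$. Then

$$|Y(t)|\le|Y(s)|+R_1+2\beta+[M(t)-M(v)-\beta(t-v)]+[M(v)-M(u)-\beta(u-v)].$$

For fixed $v$, the exponential martingale inequality shows that the supremum of either bracket exceeds $z$ with probability at most $e^{-2\beta z/c^2(v)}=v^{-2\beta z/B}$. Now sum over $v$. □

**LEMMA 2.** *Let $U$ be regular.*

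(a) *For $t\ge4$, $f\ge0$, and $x,y,v\in\mathbb R^d$,*

$$\big(E_{t-1,y}f(Y(t))\big)^2\le\exp\Big(C\frac{|x-y|^2+|v|^2}{c^2(t)}\Big)E_{t-1,x}f^2(Y(t)+v).$$

(b) *For $1\le m\le\log^3k$,*

$$H^2\big(\mathcal L(Y_{k+m}\mid Y_k=x),\,N(x-ma_k\nabla U(x),mb_k^2I)\big)=\tilde O(k^{-2}).$$

*Proof.* Part (a) combines Wang's Harnack and shift Harnack inequalities [22]. Add to the path started at $x$ the linear function going from $y-x$ to $v$. The new path solves (1.2) with an extra drift of size at most $C(|x-y|+|v|)$. Girsanov's theorem and the Cauchy–Schwarz inequality give (a).

In (b), the time interval has length $ma_k(1+O(m/k))$, and the integral of $c^2$ over it is $mb_k^2(1+O(m/k))$. On this interval $E|Y(t)-x|^2=\tilde O(k^{-1})$. By Girsanov's theorem, freezing the drift at $x$ therefore costs relative entropy $\tilde O(k^{-2})$. Now apply (2.1). □

Taking $x=y$ in (a) and averaging over $|v|\le c(t)$, we obtain, for every diffusion and all large $t$,

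$$\big(Ef(Y(t))\big)^2\le Cc(t)^{-d}\int f^2\,dx.\tag{2.2}$$

### 2.2. Size of the gradient

The rejection rate of the chain will be governed by

$$G_k(x)=|\nabla U(x)|/c(\log k).$$

The next lemma shows that $G_k(Y_k)$ is typically of order one, even when the diffusion is far from its Gibbs measure.

**LEMMA 3.** *Let $U$ be regular.*

(a) *If $Y$ starts from a fixed point, then $\sup_kEG_k(Y_k)^2<\infty$.*

(b) *Assume Condition 2, and let $w_k\ge0$ be constants with $\sum w_k=\infty$. Then*

$$\limsup_{n\to\infty}\frac{\sum_{k\le n}w_kG_k(Y_k)}{\sum_{k\le n}w_k}>0\quad\text{w.p.1}.$$

(c) $\limsup_{t\to\infty}|\nabla U(Y(t))|>0$ *w.p.1.*

*Proof.* (a) We use analyticity in time, in the manner of [5]. Fix a large $t$, and put $\sigma=c(t)$ and $\ell=t^{1/4}$. On $[t-\ell,t]$, the process $\bar Y(u)=\sigma Y(u)/c(u)$ has constant noise level $\sigma$, and $\bar Y(t)=Y(t)$. Its drift differs from $-\nabla U(\bar Y(u))$ by at most $C\ell t^{-1}(1+|Y(u)|)$.

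Let $T_u$ be the semigroup generated by $\frac12\sigma^2\Delta-\langle\nabla U,\nabla\rangle$. Let $q$ be the density of $\bar Y(t-\ell)$, restricted to $B_{\log t}$. Girsanov's theorem, Lemma 1, and the boundedness of $\nabla U$ give

$$E|\nabla U(Y(t))|^2\le\int q\,T_\ell|\nabla U|^2\,dx+O(t^{-\kappa}).\tag{2.3}$$

The semigroup is self-adjoint on $L^2(e^{-2U/\sigma^2}dx)$, so it extends to an analytic family of contractions on $\operatorname{Re}z>0$. Put $\phi(z)=\int q\,T_zU\,dx$. Since $U$ grows linearly and $\int q^2\le C\sigma^{-d}$ by (2.2),

$$|\phi(z)|^2\le\int U^2e^{-2U/\sigma^2}dx\int q^2e^{2U/\sigma^2}dx\le e^{C\log^2t}.$$

The generator applied to $|x|^2$ is bounded above. Hence $|\phi(u)|\le C\sqrt\ell$ for real $u\in(0,2\ell]$.

Apply the two-constants theorem in the upper and lower halves of the disc $|z-\ell|<\ell$. When $|z-\ell|\le\ell/\log^2t$, the semicircle has harmonic measure $O(1/\log^2t)$, so $|\phi(z)|\le C\sqrt\ell$ there as well. Cauchy's estimate yields

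$$|\phi'(\ell)|\le C\ell^{-1/2}\log^2t=o(\sigma^2).$$

On the other hand, $\phi'(\ell)=\int q\,T_\ell(\frac12\sigma^2\Delta U-|\nabla U|^2)\,dx$. The right side of (2.3) is therefore $O(\sigma^2)$.

(b) There are finitely many stationary points, so $\{|\nabla U|\le u\}$ has volume $O(u^d)$ as $u\to0$. By (2.2), $P\{G_k(Y_k)<\delta\}\le C\delta^{d/2}$ for $\delta\le1$ and large $k$. If the weighted average is below $\delta/2$, then half of the weight lies on indices with $G_k(Y_k)<\delta$. By Markov's inequality and Fatou's lemma, the averages tend to zero with probability at most $C\delta^{d/2}$. Let $\delta\to0$.

(c) Fix an integer $\ell\ge1$. The first coordinates of $\int_{j\ell}^{(j+1)\ell}c\,dW$ are independent Gaussian variables with variances asymptotic to $B\ell/\log j$. They exceed $\sqrt{B\ell}$ infinitely often w.p.1. On the event $\nabla U(Y(t))\to0$, it follows that $2\sup|Y|\ge\sqrt{B\ell}$ for every $\ell$. By Lemma 1 this event is null. □

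### 2.3. Loss of memory

**LEMMA 4.** *Under Condition 3, any two diffusions satisfy $\|\mathcal L(Y(t))-\mathcal L(Y'(t))\|\to0$.*

*Proof.* Take $Y,Y'$ independent, and let $\Gamma$ be a tail event of the path. Put

$$h_n(x)=P_{n,x}(\Gamma),\qquad v_n(x)=E_{n,x}|h_{n+1}(Y(n+1))-h_n(x)|^2.$$

The martingale $h_n(Y(n))$ converges to $1_\Gamma(Y)$, and $\sum Ev_n(Y(n))\le1$. Thus $nEv_n(Y(n))\to0$ along a subsequence.

Fix a unit ball centered in the support of $\pi$. By Lemma 1, replacing $U$ by a suitable regular $\tilde U$ changes the transition probabilities from this ball over $[n,n+1]$ by at most $n^{-2}$. Apply Lemma 2(a) with $v=0$ and $f=|h_{n+1}-h_n(x)|$. On a sufficiently small concentric open ball $O$, the exponential factor is at most $n$. Hence

$$|h_n(y)-h_n(x)|\le\sqrt{nv_n(x)}+o(1)\quad\text{uniformly for }x,y\in O.$$

Along the subsequence, it follows that

$$P\{Y\in\Gamma,\ Y(n)\in O\}\,P\{Y'\notin\Gamma,\ Y'(n)\in O\}\to0.$$

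For every event $F$ of the path, $\liminf P\{Y\in F,Y(n)\in O\}\ge P\{Y\in F\}\pi(O)$. This follows from Condition 3 and the Markov property if $F$ depends on a bounded time interval, and by approximation in general. Consequently $P\{Y\in\Gamma\}P\{Y'\notin\Gamma\}=0$. The same holds with $Y$ and $Y'$ exchanged, so their laws agree on the tail $\sigma$-field. The reverse martingale theorem completes the proof. □

## 3. Metropolis-type annealing algorithms

Let $M_k(x,\cdot)$ be the transition probability described by (1.1). We allow the algorithm to be modified far from the origin.

**Condition 4.** $\{X_k\}$ is a Markov chain whose laws $\mathcal L(X_k)$ are tight. For each compact $K$ and all large $k$, its transition probability at time $k$ from each $x\in K$ is $M_k(x,\cdot)$.

Algorithms 1 and 2 of [11] satisfy Conditions 1 and 4 under the hypotheses of Theorems 3 and 4 there. The tightness proofs in [11, § 4] place no restriction on $B/A$.

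When cooling is too fast, the early iterations affect where the chain is trapped. We therefore leave the initial law of the diffusion free. A property of the pair $(X,Y)$ is called *attainable* if, for every $\delta>0$, it has probability at least $1-\delta$ under some coupling of $X$ with some diffusion. It is called *impossible* if it has probability zero under every coupling of $X$ with every diffusion.

**THEOREM 1.** *Assume Conditions 1 and 4. Let $A,B>0$, let $S$ be a set of positive integers, and consider the property*

$$X_k=Y_k\quad\text{for all large }k\in S.\tag{3.1}$$

(a) *If $\Sigma(S)<\infty$, then (3.1) is attainable.*

(b) *If $\Sigma(S)=\infty$ and Condition 2 holds, then (3.1) is impossible. In particular, the laws of the two processes along $S$ are mutually singular.*

For example, the processes can agree along $\lfloor j\log^2j\rfloor$ but not along the primes. They can agree along the squares, but not along the squares together with their successors.

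**THEOREM 2.** *Assume Conditions 1 and 4, let $A,B>0$, and let $r_k$ be given by (1.5).*

(a) *If $d\ge2$, then $|X_k-Y_k|=O(r_k)$ is attainable. If $d=1$, then $|X_k-Y_k|=O(a_k(\log k)^{1/2+\tau})$ is attainable for every $\tau>0$.*

(b) *If $d\ge2$, then $|X_k-Y_k|=o(r_k)$ is impossible. If $d=1$ and Condition 2 holds, then $|X_k-Y_k|=o(a_k(\log k)^{1/2})$ is impossible.*

The quantities in these theorems arise as follows. A move is rejected with probability of order $k^{-1/2}$. An observer of consecutive iterates sees the rejections themselves, which accounts for the second series in (1.4). Over longer gaps the observer sees only a relative loss of variance of order $k^{-1/2}$, and its square accounts for the first series. Finally, each rejection must be matched with an unusually short increment of the diffusion. There are enough increments of length at most $r$ only when $(r/b_k)^d$ is of order $a_k/b_k$ or more.

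When the diffusion converges, the exceptional probability and the freedom in the initial law can both be removed.

**THEOREM 3.** *Assume Conditions 1, 3, and 4, and let $Y$ be any diffusion. Each attainable property in Theorems 1(a) and 2(a) holds w.p.1 under some coupling of $X$ and $Y$. Moreover, $\|\mathcal L(X_k)-\mathcal L(Y_k)\|\to0$.*

Theorem 3 applies in particular when $B/A>C_0$ in the setting of [11]. For arbitrary $B/A$, Theorem 2(a) transfers to the chain every almost sure asymptotic property that is shared by all diffusions and is unaffected by perturbations tending to zero.

## 4. Proofs of Theorems 1–3

We begin with a form of the Kabanov–Liptser–Shiryaev bound [13, Chap. V].

**LEMMA 5.** *Let $P,Q$ be the laws of Markov chains $\{\omega_j\}$ with the same initial law and with transition probabilities $P_j,Q_j$. Put $\Xi=\sum_jH^2(P_j(\omega_j,\cdot),Q_j(\omega_j,\cdot))$. Then, for $\delta>0$,*

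$$\|P-Q\|\le Q\{\Xi>\delta\}+3\sqrt\delta.$$

*Proof.* Let $P'$ use $P_j$ as long as the partial sum of $\Xi$ through $j$ is at most $\delta$, and $Q_j$ afterward. Let $R$ use the average of the transition probabilities of $P'$ and $Q$. Since

$$D\Big(\mu\,\Big|\,\frac{\mu+\nu}2\Big)\le\frac12\int\frac{(d\mu-d\nu)^2}{d\mu+d\nu}\le H^2(\mu,\nu),$$

the chain rule gives $D(P'|R)\le\delta$ and $D(Q|R)\le\delta$. By Pinsker's inequality, $\|P'-Q\|\le\sqrt{2\delta}$. Finally, $\|P-P'\|\le P'\{\Xi>\delta\}\le Q\{\Xi>\delta\}+\sqrt{2\delta}$. □

In §§ 4.1–4.3, $U$ is regular, the transition probability of $X$ is exactly $M_k$, and $k$ is large. The general case is treated in § 4.4.

Put $\varepsilon_k=a_k/b_k$ and $J_k=(X_{k+1}-X_k)/b_k$. Thus

$$\varepsilon_k^2=\frac{\log\log k}{Bk},\qquad r_k=b_k\varepsilon_k^{1/d},\qquad \varepsilon_k|\nabla U(x)|=\frac{G_k(x)}{\sqrt k}.$$

Given $X_k=x$, the law of $J_k$ is $e^{-[\psi]^+}\gamma+p_k(x)\delta_0$. Here $p_k(x)$ is the rejection probability, and

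$$\psi(w)=2a_kb_k^{-2}\big(U(x+b_kw)-U(x)\big)$$

has Lipschitz constant at most $C\varepsilon_k$. With $g=2\varepsilon_k\nabla U(x)$, Taylor's theorem gives $e^{-[\psi(w)]^+}=1-[\langle g,w\rangle]^++O(\varepsilon_k^2|w|^2)$. Let $\alpha=\int|w_1|\,d\gamma$. Integrating, we obtain

$$\begin{aligned}p_k(x)&=\alpha\varepsilon_k|\nabla U(x)|+O(\varepsilon_k^2),\\ E\{J_k\mid X_k=x\}&=-\varepsilon_k\nabla U(x)+O(\varepsilon_k^2),\\ E\{|J_k|^2\mid X_k=x\}&=d-(d+1)\alpha\varepsilon_k|\nabla U(x)|+O(\varepsilon_k^2).\end{aligned}\tag{4.1}$$

The middle line is the estimate of [11, Lemma 2(a)].

### 4.1. Proof of Theorem 1(a)

The proof rests on the following bound, whose constant does not depend on $m$.

**LEMMA 6.** *The squared Hellinger distance between $\mathcal L(X_{k+m}\mid X_k=x)$ and $\mathcal L(Y_{k+m}\mid Y_k=x)$ is at most*

$$C\,\frac{1+G_k(x)}{\sqrt k}\quad\text{if }m=1,\qquad\quad C\,\frac{1+G_k(x)^2}{k}\quad\text{if }2\le m\le\log^3k.$$

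Grant the lemma for the moment. Let $S_0=\{\lfloor j\log^2j\rfloor: j\ge 3\}$. Take a large $n\in S_0$, and start both processes with any common law at iteration $n$. For $n'>n+2$, let $S'$ consist of $S\cap[n',\infty)$ together with those $k\in S_0$, $k\ge n$, at distance at least 2 from that set. The gap following each $k\in S'$ is at most $\log^3k$, and all consecutive pairs in $S'$ lie in $S\cap[n',\infty)$.

Apply Lemma 5 to the two processes sampled along $S'$. By Lemma 6,

$$\Xi\le C\sum_{\substack{k\in S_0\\k\ge n}}\varepsilon_k^2+C\sum_{\substack{k\in S\\k\ge n'}}\frac{1+G_k(Y_k)^2}{k}+C\sum_{\substack{k,k+1\in S\\k\ge n'}}\frac{1+G_k(Y_k)}{\sqrt k}.$$

The first sum tends to zero as $n\to\infty$. For fixed $n$, the other two tend to zero w.p.1 as $n'\to\infty$, by (1.4) and Lemma 3(a) applied conditionally on the initial state. The laws along $S'$ can therefore be made arbitrarily close in total variation. This proves Theorem 1(a).

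*Proof of Lemma 6.* Use the coordinate $y=(X-x)/b_k$. By Lemma 2(b), it suffices to compare the position after $m$ steps with $N(-mg/2,mI)$. For $m=1$, the total variation distance is at most $p_k(x)+|g|\le C(|g|+1/k)$, because $|\psi(w)-\langle g,w\rangle|\le Ca_k|w|^2$. Now let $m\ge2$.

*Step 1: freezing the gradient.* The step at time $k+i$ from position $y$ has a law of the form $f_i(y,w)\gamma(dw)+q_i(y)\delta_0$. We compare the chain with the random walk whose steps have law $f\gamma+q\delta_0$, where

$$f(w)=e^{-[\langle g,w\rangle]^+},\qquad q=1-\textstyle\int f\,d\gamma\le|g|.$$

Both $a_{k+i}/a_k$ and $b_{k+i}/b_k$ lie in $[1-Cm/k,1]$. Hence $0\le f_i\le2$, and Taylor's theorem gives

$$|f_i(y,w)-f(w)|\le C\frac mk(1+|y|+|w|)^2,\qquad|q_i(y)-q|\le C\frac mk(1+|y|)^2.\tag{4.2}$$

Divide the $m$ steps into consecutive groups of two or three. Consider a group of length $l$ starting at $y$, and put $\eta=(m/k)(1+|y|)^2$. The displacement over the group has an atom at zero and a density with respect to $\gamma_l$. Call this density $\rho$ for the chain and $\rho^0$ for the walk. We claim that, in $L^2(\gamma_l)$,

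$$\|\rho-\rho^0\|_2\le C\eta,\qquad\|\rho^0-1\|_2\le C|g|.\tag{4.3}$$

To see this, fix which steps are accepted, and suppose there are $j\ge1$ of them. Their joint density $F$ with respect to $\gamma^{\otimes j}$ is a product of $l$ factors of the form $f_i$ or $q_i$. Their contribution to $\rho(z)$ is

$$E_{\gamma^{\otimes j}}\{F\mid w_1+\dots+w_j=z\}\,\frac{d\gamma_j}{d\gamma_l}(z).$$

Since $d\gamma_j/d\gamma_l\le3^{d/2}$, this is a bounded linear map from $L^2(\gamma^{\otimes j})$ to $L^2(\gamma_l)$. Let $F^0$ be the corresponding product for the walk. Then $\|F-F^0\|_2\le C\eta$ by (4.2). Also, $\|F^0-1\|_2\le C|g|$ if $j=l$, and $F^0\le q$ if $j<l$. This proves (4.3).

By distinguishing the cases $\rho^0\ge\frac12$ and $\rho^0<\frac12$, we have

$$(\sqrt\rho-\sqrt{\rho^0})^2\le2(\rho-\rho^0)^2+2|\rho-\rho^0|\,|\rho^0-1|.$$

Because $l\ge2$, the atoms differ by at most $C\eta(\eta+|g|)$. The two group laws therefore satisfy $H^2\le C\eta(\eta+|g|)$. This is $\tilde O(k^{-3/2})$ when $|y|\le m\log k$.

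The chain leaves that region within $m$ steps with probability $O(k^{-2})$. At this cost, we may replace its group transitions from outside the region by those of the walk. Uniform lower bounds on the affinities $1-H^2/2$ multiply over the groups. Thus the positions of the chain and the walk after $m$ steps satisfy $H^2=\tilde O(k^{-3/2})$.

*Step 2: the random walk.* Condition on which groups contain an accepted step, and let $m'$ be their total length. The displacements over these groups are independent, with laws $\nu_l=(1-q^l)^{-1}\rho^0\gamma_l$. The mean of $\nu_l$ is $-lg/2+O(|g|^2)$, and $D(\nu_l|\gamma_l)\le C|g|^2$ by (4.3). Centering $\nu_l$ can only decrease this entropy.

The Shannon–Stam inequality [6] states that, for independent centered vectors $Z_i$ with finite variance and for $m'=\sum l_i$,

$$D\Big(\mathcal L\big(\textstyle\sum Z_i\big)\,\Big|\,\gamma_{m'}\Big)\le\sum_i\frac{l_i}{m'}D(\mathcal L(Z_i)|\gamma_{l_i}).$$

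If $m'\ge m/2$, the conditional law of the walk is therefore within $C|g|^2$ in $H^2$ of $N(u,m'I)$, where $u=-m'g/2+O(m|g|^2)$. Since $m|g|^2\le1$, (2.1) bounds its squared distance from $N(-mg/2,mI)$ by

$$C\big(|g|^2+1-m'/m\big).$$

The same bound is trivial if $m'<m/2$. Finally, $E(1-m'/m)\le q^2\le|g|^2$. By convexity, the unconditional squared distance is at most $C|g|^2=4CG_k(x)^2/k$. □

### 4.2. Proof of Theorem 2(a)

We first move each increment of the chain onto a Gaussian increment.

**LEMMA 7.** *Given $X_k=x$, the increment $J_k$ can be coupled with a vector $Z_k$ of law $\gamma$, measurably in $x$, so that $|Z_k-J_k|\le C\varepsilon_k^{1/d}$. For $d\ge2$, the coupling also satisfies $E|Z_k-J_k|^2\le C\varepsilon_k^{1+2/d}\log k$.*

Use this coupling at every iteration $k\ge n$, with fresh randomness. Let $\mathcal F_k$ be the past up to and including $X_k$. Then $Z_k$ is independent of $\mathcal F_k$. Put

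$$\eta_k=b_k(Z_k-J_k)-a_k\nabla U(X_k).$$

With a constant $L\ge1$ to be chosen, define

$$\begin{array}{llll}v_k=r_k^2\varepsilon_k\log k,&\theta_k=\varepsilon_k^{1-1/d},&\rho_k=Lr_k&\text{if }d\ge2,\\[2pt] v_k=a_k^2,&\theta_k=(\log k)^{-1-\tau},&\rho_k=a_k(\log k)^{1/2+\tau}&\text{if }d=1.\end{array}$$

By Lemma 7 and (4.1),

$$|\eta_k|\le Cr_k,\qquad|E\{\eta_k|\mathcal F_k\}|\le Cb_k\varepsilon_k^2,\qquad E\{|\eta_k|^2|\mathcal F_k\}\le Cv_k.\tag{4.4}$$

Let $\Pi_k$ truncate each coordinate to $[-\rho_k,\rho_k]$, and set

$$V_n=0,\qquad V_{k+1}=\Pi_k\big((1-\theta_k)V_k\big)+\eta_k,\qquad\hat X_k=X_k+V_k.$$

Then $|V_k|\le C\rho_k$ always. Moreover,

$$\hat X_{k+1}=\hat X_k-a_k\nabla U(\hat X_k)+b_kZ_k+u_k,\tag{4.5}$$

where

$$u_k=\Pi_k((1-\theta_k)V_k)-V_k+a_k\big(\nabla U(\hat X_k)-\nabla U(X_k)\big)$$

is $\mathcal F_k$-measurable.

**LEMMA 8.** *For a suitable $L$, we have $\sum_{k\ge n}E|u_k|^2/b_k^2\to0$ as $n\to\infty$, uniformly in the law of $X_n$.*

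Grant Lemmas 7 and 8. By (4.5), the chain rule, and convexity, the relative entropy of $\{\hat X_k\}$ with respect to the algorithm (1.3) with $\xi_k=0$ is at most $\frac12\sum E|u_k|^2/b_k^2$. By Lemmas 2(b) and 5, the law of that algorithm is within $o(1)$ of the law of $\{Y_k\}_{k\ge n}$ in total variation. We can thus couple $Y$ to agree with $\hat X$ with probability $1-o(1)$. Consequently,

$$P\{|X_k-Y_k|\le C\rho_k\text{ for all }k\ge n\}\to1\quad\text{as }n\to\infty,\tag{4.6}$$

uniformly in the common law at iteration $n$. This proves Theorem 2(a).

*Proof of Lemma 7.* Write $\varepsilon=\varepsilon_k$ and $p=p_k(x)\le C\varepsilon$. An accepted increment has law $\nu\propto e^{-[\psi]^+}\gamma$. Under $\nu$, the conditional density of each coordinate given the preceding ones is the standard normal density times a function with $C\varepsilon$-Lipschitz logarithm. This conditional law lies between $N(-C\varepsilon,1)$ and $N(C\varepsilon,1)$ in likelihood ratio order. Matching conditional quantiles therefore gives a map $T$ that carries $\nu$ to $\gamma$ and satisfies $|T(w)-w|\le C\varepsilon$. (See [15] for general bounds of this type.)

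It remains to make room for the atom. Let $\Lambda(s)=-\log\gamma\{|w|>s\}$ and $\ell=-\log(1-p)$. Under $\gamma$, the variable $\Lambda(|w|)$ is standard exponential, and $\Lambda'(s)\ge\kappa(s\wedge1)^{d-1}$.

On acceptance, obtain $Z_k$ by moving $T(J_k)$ radially outward until $\Lambda$ has increased by $\ell$. The result has law $\gamma$ conditioned on $\{\Lambda(|w|)>\ell\}$, a set of measure $1-p$. On rejection, draw $Z_k$ from $\gamma$ conditioned on the complementary ball, whose radius is at most $C\varepsilon^{1/d}$. Then $Z_k$ has law $\gamma$.

The radial displacement from radius $s$ is at most $C\min\{\varepsilon^{1/d},\varepsilon(s\wedge1)^{1-d}\}$. This proves the first bound. For $d\ge2$ it also gives

$$E|Z_k-J_k|^2\le C\varepsilon^{1+2/d}+C\varepsilon^2\Big(1+\int_{\varepsilon^{1/d}}^1s^{1-d}ds\Big)\le C\varepsilon^{1+2/d}\log k.\qquad\square$$

*Proof of Lemma 8.* We claim that, for each coordinate $V_k^i$ and all $\lambda\ge0$,

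$$E|V_k|^2\le\frac{Cv_k}{\theta_k},\qquad E\cosh(\lambda V_k^i)\le\exp\Big\{\frac{C_1}{\theta_k}\big(\lambda b_k\varepsilon_k^2+\lambda^2v_ke^{C_1\lambda r_k}\big)\Big\},\tag{4.7}$$

where $C_1$ does not depend on $L$. Truncation decreases the absolute value of each coordinate, and $\rho_kb_k\varepsilon_k^2=o(v_k)$. Hence (4.4) and the inequality $e^z\le1+z+z^2e^{|z|}$ give

$$E|V_{k+1}|^2\le(1-\theta_k)E|V_k|^2+Cv_k,$$

$$E\cosh(\lambda V_{k+1}^i)\le\exp\big\{C(\lambda b_k\varepsilon_k^2+\lambda^2v_ke^{C\lambda r_k})\big\}\,E\cosh(\lambda(1-\theta_k)V_k^i).$$

Each of the sequences $s_k=r_k$, $v_k/\theta_k$, $b_k\varepsilon_k^2/\theta_k$ has $s_{k+1}/s_k=1+O(1/k)$. Since $k\theta_k\to\infty$, each satisfies $(1-\theta_k/2)s_k\le s_{k+1}$. Now (4.7) follows by induction, with $C_1=2C$.

Let $P_k=P\{\max_i|V_k^i|>\rho_k\}$. Since $a_k=o(\theta_k)$, the definition of $u_k$ and (4.7) give

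$$E|u_k|^2/b_k^2\le C\theta_kv_k/b_k^2+C(\rho_k/b_k)^2P_k.\tag{4.8}$$

Suppose that $d\ge2$. Then $\theta_kv_k/b_k^2=\varepsilon_k^{2+1/d}\log k$, which is summable. Take $\lambda=\kappa(\log k)/r_k$ with $C_1\kappa<1/(2d)$. The exponent in (4.7) is

$$O\big(\varepsilon_k\log k+\varepsilon_k^{1/d}k^{C_1\kappa}\log^3k\big)=o(1).$$

Hence $P_k\le Ck^{-\kappa L}$, and we choose $L\ge2/\kappa$.

Suppose that $d=1$. Then $\theta_kv_k/b_k^2=\theta_k\varepsilon_k^2$ is summable. With $\lambda=\sqrt{\theta_k}/a_k$ the exponent in (4.7) is bounded, so $P_k\le C\exp(-(\log k)^{\tau/2})$. Since $(\rho_k/b_k)^2=\tilde O(k^{-1})$, the second term of (4.8) is summable too.

In both cases, (4.8) is bounded by a summable sequence independent of $n$. □

### 4.3. Proofs of Theorems 1(b) and 2(b)

Fix any coupling. Each martingale argument below is applied to one of the two processes in its own filtration, so its conclusion holds under the coupling.

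**LEMMA 9.** *Assume Condition 2. Let $1\le m_j\le\log^3k_j$, $k_j+m_j\le k_{j+1}$, and $\sum1/k_j=\infty$. Then the event*

$$|X_{k_j}-Y_{k_j}|+|X_{k_j+m_j}-Y_{k_j+m_j}|=o\Big(b_{k_j}\sqrt{m_j/k_j}\Big)\tag{4.9}$$

*has probability zero.*

*Proof.* Write $k=k_j$ and $m=m_j$, and define

$$\chi_j(X)=\frac{|X_{k+m}-X_k|^2}{mb_k^2}-d.$$

Define $\chi_j(Y)$ in the same way. Condition on $X_k=x$. For $k\le i<k+m$, we have $\varepsilon_i\nabla U(X_i)=\varepsilon_k\nabla U(x)+\tilde O(k^{-1})$ in $L^2$. For $i<i'$ in this range, (4.1) then gives

$$E\langle J_i,J_{i'}\rangle=-\varepsilon_k\langle EJ_i,\nabla U(x)\rangle+\tilde O(k^{-1})=\tilde O(k^{-1}).$$

Using the last line of (4.1) for the diagonal terms, we obtain

$$E\{\chi_j(X)\mid X_k\}=-(d+1)\alpha k^{-1/2}G_k(X_k)+\tilde O(k^{-1}).$$

Given $Y_k$, the increment of $Y$ is the sum of three terms: a centered Gaussian vector with covariance $mb_k^2(1+O(m/k))I$, a constant of size $\tilde O(k^{-1})$, and a remainder with $L^2$ norm $\tilde O(k^{-3/2})$. Hence $E\{\chi_j(Y)\mid Y_k\}=\tilde O(k^{-1})$. By Burkholder's inequality, both statistics have bounded conditional second moments.

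Put $s_n=\sum_{j\le n}1/k_j$. Since $\sum k_j^{-1}s_j^{-2}<\infty$, the martingale strong law yields, w.p.1,

$$\frac1{s_n}\sum_{j\le n}\frac{\chi_j(Y)-\chi_j(X)}{\sqrt{k_j}}=\frac{(d+1)\alpha}{s_n}\sum_{j\le n}\frac{G_{k_j}(X_{k_j})}{k_j}+o(1).\tag{4.10}$$

The series $\sum\chi_j(Y)/k_j$ also converges w.p.1. On the event (4.9),

$$|\chi_j(Y)-\chi_j(X)|=o(k_j^{-1/2})\,(1+d+\chi_j(Y)),$$

so the left side of (4.10) tends to zero. On the same event, $G_{k_j}(X_{k_j})-G_{k_j}(Y_{k_j})\to0$. Lemma 3(b) now shows that the event is null. □

*Proof of Theorem 1(b).* Suppose first that $\sum_{k\in S}1/k=\infty$. Consider the $k\in S$ followed by a gap longer than $\log^3k$. There are $O(2^i/i^3)$ of them in $[2^i,2^{i+1})$, so their reciprocals are summable. Apply Lemma 9 to the remaining gaps.

Suppose next that the second series in (1.4) diverges. On the event (3.1), we have $p_k(X_k)=k^{-1/2}(\alpha G_k(Y_k)+o(1))$ along $S$. By Lemma 3(b), $\sum_{k,k+1\in S}p_k(X_k)=\infty$ almost surely on this event. Lévy's conditional Borel–Cantelli lemma then gives $X_{k+1}=X_k$ for infinitely many such $k$. But w.p.1 the sequence $Y_k$ never repeats a value. □

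*Proof of Theorem 2(b).* For $d=1$, apply Lemma 9 with $k_j=\lfloor j\log j\log\log j\rfloor$ and $m_j=k_{j+1}-k_j$. Here $b_{k_j}\sqrt{m_j/k_j}\sim\sqrt{B\log k_j}/k_j$.

For $d\ge2$, we count short increments in $I_n=\{k:n\le k<n+n^{3/4}\}$. Let $F_k$ be adapted events with conditional probabilities $q_k$. Both $\exp\sum(1_{F_k}-2q_k)$ and $\exp\sum(q_k/2-1_{F_k})$ are supermartingales. By Markov's inequality and the Borel–Cantelli lemma, w.p.1 for all large $n$,

$$\tfrac12\sum_{I_n}q_k-2\log n\le\sum_{I_n}1_{F_k}\le2\sum_{I_n}q_k+2\log n.\tag{4.11}$$

For rational $\delta>0$, take $F_k=\{|Y_{k+1}-Y_k|\le\delta r_k\}$. Lemma 2(b) gives $q_k\le C\delta^d\varepsilon_k+\tilde O(k^{-1})$. Thus $I_n$ eventually contains at most $C\delta^d\varepsilon_nn^{3/4}$ such increments.

By Gaussian tail bounds, the oscillation of $Y$ over $[\log n,\log(n+n^{3/4})]$ tends to zero w.p.1. Suppose that $|X_k-Y_k|=o(r_k)$. By Lemma 3(c), there is a random $\beta>0$ such that $|\nabla U(X_k)|\ge\beta$ throughout $I_n$ for infinitely many $n$. By (4.1) and (4.11), all late intervals of this kind contain at least $\kappa\beta\varepsilon_nn^{3/4}$ rejections. At every late rejection, however, $|Y_{k+1}-Y_k|\le\delta r_k$. For small $\delta$ the two counts are incompatible. □

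### 4.4. Removal of the regularity assumption

Assume now only Conditions 1 and 4. For large $R$, let $\tilde X,\tilde Y$ be the processes of §§ 4.1–4.3 for the regular function $\tilde U$ of § 2. Start them at iteration $n$ from the same states as $X,Y$, respectively.

The two diffusions can be taken equal until they leave $B_R$. From points of $B_R$, the transition probabilities of the two chains differ by at most $\gamma\{|w|>1/b_k\}$ for large $k$, and this is summable. So the chains can also be taken equal until they leave $B_R$, except on an event whose probability tends to zero as $n\to\infty$.

Given $\delta>0$, choose a compact $K$ with $P\{X_n\in K\}\ge1-\delta$ for all $n$, and start $Y$ from $X_n$. By Lemma 1, we can fix $R$ so that $Y$, and hence $\tilde Y$, remains in $B_{R-1}$ with probability at least $1-\delta-o(1)$. By (4.6), $\tilde X$ remains in $B_R$ with probability at least $1-\delta-o(1)$. From iteration $n$ on, the laws of $X$ and $Y$ are therefore within $\delta+o(1)$ of those of $\tilde X$ and $\tilde Y$. In §§ 4.1 and 4.2, $n$ could be arbitrarily large and the initial law was arbitrary. Hence Theorems 1(a) and 2(a) follow. We also see that $X$ is bounded w.p.1.

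Finally, suppose that a property in Theorem 1(b) or 2(b) has positive probability under some coupling. Both paths are bounded. So, for some large $R$, there is positive probability that the property holds and both paths stay in $B_R$. Taking $n$ large and gluing, we obtain a coupling of $\tilde X$ and $\tilde Y$ under which the property has positive probability. This contradicts § 4.3, since $\tilde U$ satisfies Condition 2 whenever $U$ does. □

### 4.5. Proof of Theorem 3

Let $P,Q$ be the path laws of $X,Y$, and let $\mathcal R$ be the set of pairs of paths with the property in question. Membership in $\mathcal R$ does not depend on initial segments.

**CLAIM.** *Any probability measures $P'\ll P$ and $Q'\ll Q$ have a coupling under which $\mathcal R$ has probability at least $\frac12$.*

*Proof.* By martingale convergence, $P'$ and $Q'$ are within $\frac1{10}$ of measures $P''\ll P$ and $Q''\ll Q$ whose densities depend only on initial segments. After those segments, $P''$ is the law of a chain satisfying Condition 4, and $Q''$ is the law of a diffusion. By attainability, $P''$ can be coupled with some diffusion so that $\mathcal R$ has probability at least $\frac9{10}$. By Lemma 4, that diffusion can be coupled with $Q''$ so that the paths eventually agree with probability at least $\frac9{10}$. Gluing the four couplings proves the claim. □

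Apply the claim to $P,Q$, and keep the restriction of the coupling to $\mathcal R$. The remaining marginals have equal mass, at most $\frac12$. Normalize them and repeat. The sum of the retained pieces, each with its original mass, is a coupling of $P$ and $Q$ carried by $\mathcal R$.

Every infinite set of integers contains an infinite $S$ with $\Sigma(S)<\infty$. Along such an $S$, the almost sure coupling gives $\|\mathcal L(X_k)-\mathcal L(Y_k)\|\to0$. The same limit therefore holds along the full sequence. □

*Remark 1.* For regular $U$, Lemmas 2(b) and 5 show that the exact gradient algorithm, (1.3) with $\xi_k=0$, can be made equal to the diffusion at every late iteration. Under Condition 2, the Metropolis chain can do so only on sets satisfying (1.4). This measures the gap between the two algorithms that was noticed in [11, Remark 2].

*Remark 2.* The proofs use maximal couplings of whole paths, so they do not give a rule for generating $Y$ from the past of $X$. For $d=1$, we have not closed the gap $(\log k)^\tau$ between the two parts of Theorem 2.
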